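\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{assumptionR}{Assumption R}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Ex}{\mathbb E}

\begin{document}
\title{How Much Faster Must an Expert Learn?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outcomes are i.i.d.\ draws from an unknown distribution on a finite set. An expert and a charlatan both learn from the public record and from private experiments, chosen from finite menus of regular experiments and run at different speeds. The expert's total cost is bounded, and the charlatan's experiments are free. We give a necessary and sufficient condition for some bounded contract to attract the expert under every prior and deter the charlatan, by a fixed margin, under every prior with a density. When the condition holds, a falsification contract exposes the charlatan with probability one. When it fails, he can imitate any strategy of the expert arbitrarily well on a set of distributions of positive measure.
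\end{abstract}

\newpage

\section{Introduction}

How much faster than a charlatan must an expert learn before anyone can tell them apart? \citet{wz} propose that expertise be understood as the ability to acquire information, and show that a one-shot falsification contract can detect this ability. Their result has three limits. It needs a gap in the set of possible models, so it does not apply to a coin of entirely unknown bias. It deters the charlatan only under some of his beliefs. And if the charlatan can also learn, it gives only a sufficient condition on the expert's advantage.

A track record might be expected to help, but it also educates the charlatan. Anyone who watches enough outcomes learns their distribution, so the expert's advantage in forecasting vanishes. Moreover, a charlatan with some data of his own can stretch them, and he can choose when to do so. We determine exactly when the ability to learn remains detectable.

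A principal, Alice, hires Bob for an indefinite period. Outcomes are drawn independently from an unknown distribution on a finite set, which we call the model. Every model is possible. Bob is an expert or a charlatan. Each type has a finite menu of experiments and a schedule limiting how many he can have run by each date. The experiments are regular: they have finitely many signals, analytic signal probabilities, and nonsingular Fisher information. The schedules are arbitrary, except that the expert's grows without bound. The expert's total cost is bounded, and the charlatan experiments for free.

Our main result, Theorem~\ref{main}, is a dichotomy governed by a single quadratic program. A charlatan who must supply more observations than he possesses has to dilute them. Diluting the $i$th observation by a fraction $x_i$, when $N_i$ public and private observations are on the record, leaves evidence of order $x_i^2/N_i$. Let $J$ be the least total evidence left by a plan that keeps him within his schedule. There is a test that the expert passes with high probability under every model, and that rejects each strategy of the charlatan in finite time under almost every model at which $J=\infty$. Among the models at which $J<\infty$, the charlatan can locally imitate anything the expert does. Hence a bounded contract can attract every expert, and deter by a fixed margin every charlatan whose prior has a density, if and only if $J=\infty$ almost everywhere. No gap in the set of models is needed, and any penalty above the expert's cost suffices.

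The criterion is easy to apply. If the charlatan has only the public record and the expert can run $n_t$ experiments by date $t$, it reads $\sum_t n_t/t^2=\infty$. Thus, one experiment at each prime date is enough, while one at each square date is not. Now let both types draw private samples, and give the expert a lead of $t/(\log t)^a$ draws. If the charlatan has no draws, the lead is detectable exactly when $a\le1$. If he has one per date, it is detectable exactly when $a\le1/2$. Between these thresholds, the expert's cumulative advantage in squared forecast error is infinite, and yet the charlatan can imitate him.

\subsection{Related Literature}

In the literature on testing strategic forecasters, the expert usually knows the data-generating process. A charlatan can then pass broad classes of tests and contracts.\footnote{See \citet{fv}, \citet{sandroni}, \citet{os07,os11}, and \citet{shmaya}.} Positive results use counterfactual predictions \citep{df,os09} or restrict the possible processes \citep{assw,ss,pomatto}. Our restriction to i.i.d.\ outcomes would make a knowledgeable expert trivial to test, since he could announce the limiting frequencies. Our expert cannot do this, and he may start with the same prior as the charlatan.

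Two papers are closest to ours. From \citet{wz} we take the notion of expertise, the criterion of screening through acceptance, and the question of a charlatan who can learn. \citet{stewart} studies a Bayesian tester whose likelihood test passes a fully informed expert unless she herself learns the true probabilities quickly. The speed of learning matters there too, but our charlatan has private data, so Alice does not observe the benchmark that the expert must beat. Forecasters of differing precision also appear in \citet{dps}, in the one-shot contest of \citet{ho}, and in \citet{babichenko}, where the better informed agent has a per-period advantage bounded away from zero. Here that advantage tends to zero, and the question is how quickly it may do so.

Finally, statisticians have asked when $n$ observations can be turned into $n+r$ observations \citep{lecam,mammen}, a problem now called sample amplification \citep{agsv,aghsv}. In regular finite-dimensional problems the error is of order $r/n$. These results concern a single batch of data. Our charlatan must produce an infinite stream in real time, keep it consistent with a public record he cannot alter, and decide how to spread his fabrication over time. The single-batch rate explains the individual terms of the series in Corollary~\ref{cor:fast}. To our knowledge, the variational criterion and the almost-sure dichotomy are new. We credit the classical tools in the proofs where they are used.

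\section{Model and Results}

The set of outcomes $\Omega$ has $D+1\ge2$ elements. A model is any $\tau\in T\coloneqq\Delta(\Omega)$. We regard $T$ as a subset of $\mathbb R^D$ with interior $T^\circ$, and ``almost every'' refers to Lebesgue measure. Given $\tau$, the outcomes $\omega_1,\omega_2,\ldots$ are independent draws from $\tau$.

An experiment $E$ consists of a signal set $S_E$ and a map $\chi_E\colon T\to\Delta(S_E)$. Each run produces a private signal drawn from $\chi_E(\cdot\mid\tau)$, independently of everything else given $\tau$. The expert chooses from a finite nonempty menu $\mathcal E$ and may run at most $n_t$ experiments in total by date $t$. The charlatan chooses from a finite nonempty menu $\mathcal F$ and may run at most $m_t$. Both schedules are nondecreasing sequences of nonnegative integers, and $n_t\to\infty$. The case $m_t\equiv0$ describes a charlatan who cannot acquire information.

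The expert's total cost lies in $[0,K]$ however he uses his capacity.\footnote{For example, $K$ may be the fixed cost of a laboratory or the present value of its running costs. Transfers are also present values, so a delayed penalty accrues interest.} The charlatan's experiments are free. Alice knows the menus, the schedules, and $K$. She knows neither Bob's type nor his prior, which can be any element of $\Delta(T)$.

A contract specifies a standard Borel message space for each date and a bounded measurable transfer $g$. The transfer is a function of the \emph{record}, the infinite sequence of messages and outcomes. Bob is risk neutral and obtains zero if he declines. If he accepts, then at each date $t=0,1,\ldots$ he knows $\omega_1,\ldots,\omega_t$, runs experiments one at a time, and sends a message. All his choices may be random and may depend on everything he has seen. Unless stated otherwise, distances between distributions are in total variation.

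\begin{definition}
A prior is \emph{diffuse} if it has a density. A contract \emph{strongly screens diffuse charlatans} if the expert can obtain a nonnegative payoff under every prior, and there is $\zeta>0$ such that the charlatan's payoff is at most $-\zeta$ under every diffuse prior and every strategy.
\end{definition}

This adapts the strong screening of \citet{wz}. In their setting the margin $\zeta$ follows from compactness. We impose it so that screening survives a small private benefit from being hired.

\subsection{Limits of Screening}

Some restriction on the charlatan's prior is unavoidable, and so is a transfer that depends on the distant future.

\begin{proposition}\label{limits}
Suppose the expert can obtain a nonnegative payoff under every prior.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=3pt]
\item A charlatan who is certain of the model can obtain a nonnegative payoff.
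\item If $g$ is a uniform limit of bounded transfers that each depend on finitely many dates, the contract does not strongly screen diffuse charlatans.
\end{enumerate}
\end{proposition}

\begin{proof}
An expert who is certain of $\tau_0$ has a strategy with a nonnegative expected transfer. The charlatan can follow this strategy, drawing the signals himself from the distributions $\chi_E(\cdot\mid\tau_0)$. Under $\tau_0$ he generates the same distribution of records, which proves (i). Under the hypothesis of (ii), his expected transfer from this strategy is continuous in $\tau$. It therefore exceeds $-\zeta$ under any diffuse prior concentrated close enough to $\tau_0$.
\end{proof}

Part (i) is the counterpart of the impossibility of strong screening in \citet{wz}. Part (ii) covers every finite-horizon contract.

\subsection{The Speed of Learning and Screening}

We maintain the following regularity condition.

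\begin{assumptionR}
For each $E\in\mathcal E\cup\mathcal F$, the set $S_E$ is finite and $\chi_E$ is continuous on $T$. On $T^\circ$, the signal probabilities are positive and real analytic, and the Fisher information matrix
\[
I_E(\tau)\coloneqq\sum_{s\in S_E}\frac{\nabla\chi_E(s\mid\tau)\,\nabla\chi_E(s\mid\tau)^\top}{\chi_E(s\mid\tau)}
\]
is positive definite.
\end{assumptionR}

A private draw from $\tau$ qualifies, as does a pilot study of fixed size or a draw observed through an invertible noise matrix.

The menus enter our criterion through an exchange rate. For $\tau\in T^\circ$, let
\begin{gather*}
\rho_E(\tau)\coloneqq\max\Big\{\lambda\colon \sum_{F\in\mathcal F}\alpha_FI_F(\tau)\succeq\lambda I_E(\tau)\text{ for some }\alpha\in\Delta(\mathcal F)\Big\},\\
\rho(\tau)\coloneqq\min_{E\in\mathcal E}\rho_E(\tau),
\end{gather*}
where $\succeq$ is the positive semidefinite order. These functions are positive and continuous. One experiment of the charlatan is worth $\rho(\tau)$ runs of the expert's experiment that is hardest to replicate.

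The schedules enter through three sequences:
\[
t_i\coloneqq\min\{t\colon n_t\ge i\},\qquad N_i\coloneqq i+t_i,\qquad M_i\coloneqq m_{t_i}.
\]
The expert can first run his $i$th experiment at date $t_i$. Counting the public outcomes, it is his $N_i$th observation. By that date the charlatan can have run $M_i$ experiments. For $\lambda>0$, define the \emph{cost of imitation}
\begin{equation}\label{eq:J}
J(\lambda)\coloneqq\inf\Big\{\sum_{i\ge1}\frac{x_i^2}{N_i}\colon\ x\in[0,1]^{\mathbb N},\ \sum_{j\le i}(1-x_j)\le\lambda M_i\text{ for every }i\Big\}.
\end{equation}
The function $J$ is nonincreasing and takes values in $[0,\infty]$. Let
\[
T^*\coloneqq\{\tau\in T^\circ\colon J(\rho(\tau))=\infty\}.
\]

A \emph{falsification test} consists of a fixed sequence of experiments $E_1,E_2,\ldots$ in $\mathcal E$ and a set of finite records at which Bob is rejected. At date $t_i$, Bob must report an element of $S_{E_i}$. The expert is \emph{honest} if he runs $E_i$ and reports its signal. Bob passes if he is never rejected. The associated falsification contract $(u,d)$ pays him $u$ and charges him $d$ upon rejection.

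\begin{theorem}\label{main}
Suppose Assumption R holds.
\begin{enumerate}[label=(\roman*),itemsep=2pt,topsep=3pt]
\item For every $\varepsilon>0$, there is a falsification test with the following properties. The honest expert passes with probability at least $1-\varepsilon$ under every $\tau\in T$. Each strategy of the charlatan is rejected with probability one under almost every $\tau\in T^*$.
\item For every $\varepsilon>0$, each $\tau_0\in T^\circ\setminus T^*$ has a neighborhood $O\subseteq T^\circ$ with the following property. For every contract and every strategy of the expert, the charlatan has a strategy whose distribution of records is within $\varepsilon$ of the expert's under every $\tau\in O\setminus T^*$.
\item A contract that strongly screens diffuse charlatans exists if and only if $J(\rho(\tau))=\infty$ for almost every $\tau$. In that case, for any $K<u<d$, some falsification contract $(u,d)$ does so.
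\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (ii) are proved in Sections~\ref{sec:expose} and~\ref{sec:imitate}. We deduce (iii). If $T^*$ has full measure, apply (i) with $\varepsilon=(u-K)/d$. Every expert obtains at least $u-d\varepsilon-K=0$, and every diffuse charlatan obtains $u-d<0$.

Otherwise, choose $\tau_0\in T^\circ\setminus T^*$ whose neighborhoods all meet $T^\circ\setminus T^*$ in sets of positive measure. Fix a contract acceptable to every expert and $\varepsilon>0$. Take $O$ from (ii), and let $P$ be uniform on $O\setminus T^*$. An expert with prior $P$ has a strategy with a nonnegative expected transfer. By imitating it, a charlatan with prior $P$ obtains at least $-2\varepsilon\sup|g|$. Since $\varepsilon$ is arbitrary, no margin $\zeta$ exists.
\end{proof}

To see where \eqref{eq:J} comes from, suppose the charlatan reports a signal distributed as if the model had been moved a fraction $x_i$ of the way from the truth toward his current estimate. Such a signal is less sensitive to the truth, so he needs only $(1-x_i)/\rho(\tau)$ fresh experiments to produce it. This gives the constraint. However, the signal inherits a fraction $x_i$ of his estimation error, which is of order $N_i^{-1/2}$. Once Alice has learned the model, this bias supplies evidence of order $x_i^2/N_i$. Part (i) says that when this method must leave infinite evidence, every other method of fabrication is detected as well.

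In two leading cases the program reduces to a series.

\begin{corollary}\label{cor:none}
Suppose Assumption R holds and $m_t\equiv0$. A contract that strongly screens diffuse charlatans exists if and only if $\sum_{t\ge1}n_t/t^2=\infty$.
\end{corollary}

\begin{proof}
Only $x\equiv1$ is feasible, so $J\equiv\sum_i1/N_i$. If this sum of decreasing terms is finite, then $i/N_i\to0$, and so $N_i\le2t_i$ eventually. Since also $N_i\ge1+t_i$, the sum is finite exactly when $\sum_i1/(1+t_i)=\sum_{t\ge0}n_t/((t+1)(t+2))$ is finite.
\end{proof}

\begin{corollary}\label{cor:fast}
Suppose $\liminf_t n_t/t>0$. For $\lambda>0$, let
\[
\delta_k\coloneqq\max\big\{(1-\lambda m_t/n_t)^+\colon 2^k\le n_t<2^{k+1}\big\},
\]
with $\delta_k=0$ if there is no such $t$. Then $J(\lambda)=\infty$ if and only if $\sum_k\delta_k^2=\infty$.
\end{corollary}

\begin{proof}
The ratio $N_i/i$ is bounded, so we may replace $N_i$ by $i$. Suppose $x$ is feasible and has finite cost, and let $a_j^2=\sum_{2^j\le i<2^{j+1}}x_i^2/i$. The constraint at $i=n_t$ gives $n_t-\lambda m_t\le\sum_{i\le n_t}x_i$. By Cauchy--Schwarz, $\delta_k\le2\sum_{j\le k}2^{j-k}a_j$. Young's convolution inequality yields $\sum_k\delta_k^2<\infty$.

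Conversely, suppose $\sum_k\delta_k^2<\infty$, and take $k_0\ge2$ with $\delta_k\le1/8$ for $k\ge k_0$. Set $x_i=1$ for $i<2^{k_0}$. For larger $i$, set $x_i=8\delta_k$ when $2^{k-2}\le i<2^{k-1}$. This plan has finite cost. To check constraint $i$, let $t=t_i$ and $2^k\le n_t<2^{k+1}$, so that $i\le n_t$ and $\lambda M_i\ge(1-\delta_k)n_t$. The constraint is immediate if $k<k_0$ or $i<2^{k-1}$. Otherwise it follows from $\sum_{j\le i}x_j\ge2^{k+1}\delta_k\ge\delta_kn_t$.
\end{proof}

For example, let each menu consist of a private draw from $\tau$, so that $\rho\equiv1$, and let $n_t=m_t+\lfloor t/(\log t)^a\rfloor$ for large $t$, where $a>0$. If $m_t\equiv0$, Corollary~\ref{cor:none} gives the condition $a\le1$. If $m_t=t$, then $\delta_k$ is of order $k^{-a}$, and the condition is $a\le1/2$.

For an example in which quality competes with quantity, let $\tau$ be the bias of a coin. The expert privately observes one toss per date. The charlatan observes $\lfloor\beta t\rfloor$ tosses by date $t$ but misreads each with probability $1/4$. Then $\rho(\tau)=4\tau(1-\tau)/(3+4\tau(1-\tau))$ and $T^*=\{\tau\colon\beta\rho(\tau)<1\}$. Diffuse charlatans can be strongly screened exactly when $\beta\le4$.

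\subsection{Exposing the Charlatan}\label{sec:expose}

We now prove part (i). Fix $E\in\mathcal E$ and let $T_E^*\coloneqq\{\tau\in T^\circ\colon J(\rho_E(\tau))=\infty\}$. Because $J$ is nonincreasing, $T^*=\bigcup_ET_E^*$. The first lemma finds the directions in which the charlatan is short of information. The second finds the dates.

\begin{lemma}\label{lem:directions}
Up to a null set, $T_E^*$ is covered by countably many open balls $O$ with $\overline O\subset T^\circ$ and the following property. There are $\lambda>0$ with $J(\lambda)=\infty$ and $C^1$ vector fields $v_1,\ldots,v_D$ on a neighborhood of $\overline O$ such that
\begin{equation}\label{eq:fields}
\sum_av_a^\top I_Ev_a=1\qquad\text{and}\qquad\sum_av_a^\top I_Fv_a\le\lambda\quad\text{for every }F\in\mathcal F.
\end{equation}
\end{lemma}

\begin{proof}
Let $A$ range over positive semidefinite matrices with $\tr(AI_E)=1$. By the minimax theorem,
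\[
\rho_E=\max_\alpha\min_A\sum_F\alpha_F\tr(AI_F)=\min_A\max_F\tr(AI_F).
\]
Writing $A=\sum_av_av_a^\top$, we see that \eqref{eq:fields} has a solution at $\tau$ exactly when $\rho_E(\tau)\le\lambda$. Since $J$ is monotone, $T_E^*$ is a countable union of sets $\{\rho_E\le\lambda\}$ with $J(\lambda)=\infty$.

Fix one such $\lambda$ and a compact cube in $T^\circ$. Over this cube, the solutions $(\tau,v_1,\ldots,v_D)$ of \eqref{eq:fields} form a set definable in the o-minimal structure of restricted analytic functions. Definable choice and $C^1$ cell decomposition \citep{vdm} state that the projection of such a set onto $\tau$ is a finite union of cells, on each of which a solution can be selected as a $C^1$ function of $\tau$. Each cell is open or null. Cover the open cells by countably many balls, and $T^\circ$ by countably many cubes.
\end{proof}

\begin{lemma}\label{lem:weights}
Suppose $J(\lambda)=\infty$. For every $\Gamma>0$, there are weights $w_l\ge0$, finitely many of them nonzero, such that, with $\mu_i\coloneqq\sum_{l\ge i}w_l$,
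\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=3pt]
\item $\lambda M_l\le l$ whenever $w_l>0$;
\item $\sum_lw_l(l-\lambda M_l)\ge\Gamma$;
\item $\sum_iN_i\mu_i^2=1$ and $\sum_iM_i\mu_i^2\le2/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Minimize $\frac12\sum_{i\le h}x_i^2/N_i$ over $x\in\mathbb R^h$ subject to $\sum_{j\le l}x_j\ge l-\lambda M_l$ for $l\le h$. Let $w_l$ be the Lagrange multipliers. The minimizer is $x_i=N_i\mu_i\ge0$. Complementary slackness gives (a) and
\[
J_h\coloneqq\sum_{i\le h}x_i^2/N_i=\sum_iN_i\mu_i^2=\sum_i\mu_ix_i=\sum_lw_l(l-\lambda M_l).
\]
We claim that $x_i\le1$. If $\mu_i>0$, let $l\ge i$ be the first index with $w_l>0$. Then $x_i\le x_l$. Constraint $l$ binds and constraint $l-1$ holds, so $x_l\le1-\lambda(M_l-M_{l-1})\le1$, where $M_0\coloneqq0$.

If $J_h$ were bounded along a subsequence, a coordinatewise limit of the minimizers would be feasible in \eqref{eq:J} and have finite cost. Hence $J_h\to\infty$. Take $J_h\ge\Gamma^2$ and divide the weights by $\sqrt{J_h}$. This gives (b) and the first part of (c).

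Finally, let $l'<l$ be consecutive elements of $\{0\}\cup\{j\colon w_j>0\}$. On $l'<i\le l$, the sequence $\mu_i$ is constant, $M_i\le l/\lambda$, and the average of $i$ is at least $l/2$. Thus $\sum_iM_i\mu_i^2\le(2/\lambda)\sum_ii\mu_i^2\le2/\lambda$.
\end{proof}

Suppose now that Bob must report a signal $s_i\in S_E$ at date $t_i$ for every $i$, and fix a strategy of the charlatan. Let $H_i\coloneqq(\omega_1,\ldots,\omega_{t_i},s_1,\ldots,s_{i-1})$. Let $p_i(\cdot\mid\tau)$ be the conditional distribution of $s_i$ given $H_i$ under $\tau$, and define the \emph{bias}
\[
b_i\coloneqq p_i(\cdot\mid\tau)-\chi_E(\cdot\mid\tau)\in\mathbb R^{S_E}.
\]
The next proposition is the central step. Its proof integrates by parts in $\tau$, as in the van Trees inequality \citep{gl}. A bound on expected bias would not suffice, because the charlatan might accept detection on some paths in order to look honest on the others. We therefore stop each path at a rate given by its squared bias and track information on the surviving paths.\footnote{When $m_t\equiv0$, the conclusion is in the spirit of the almost-everywhere lower bounds on cumulative prediction error of \citet{rissanen}.}

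\begin{proposition}\label{prop:bias}
For almost every $\tau\in T_E^*$, we have $\sum_i|b_i|^2=\infty$ with probability one under $\tau$.
\end{proposition}

\begin{proof}
Fix $O$, $\lambda$, and $v_1,\ldots,v_D$ from Lemma~\ref{lem:directions}. Fix $\Gamma$ and weights from Lemma~\ref{lem:weights}. Expectations are taken under $\tau\in O$, and constants $C$ depend on neither $\tau$ nor $\Gamma$. For a scalar function $f$ of $\tau$, write $\partial f\coloneqq(v_a\cdot\nabla f)_a\in\mathbb R^D$. For an $\mathbb R^D$-valued function, write $\partial\cdot f\coloneqq\sum_av_a\cdot\nabla f_a$. The \emph{score} of an observation is $\partial$ applied to its log probability. Scores of outcomes and of genuine signals are bounded on $O$.

\medskip\noindent\emph{Step 1: the information in the reports.}
Let $U_i$ be the total score of $\omega_1,\ldots,\omega_{t_i}$, so that $\Ex|U_i|^2\le Ct_i$. Let $Z_i$ be the total score of the signals that the charlatan has acquired by date $t_i$, with $Z_0=0$. In the charlatan's own filtration, $Z_i$ is a sum of bounded martingale differences, at most $M_i$ of them nonzero. By \eqref{eq:fields}, the sum $\langle Z\rangle_i$ of their conditional second moments is at most $\lambda M_i$. With Burkholder's inequality, this gives
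\begin{equation}\label{eq:Z}
\Ex|Z_i|^2\le\lambda M_i,\qquad\Ex|Z_i|^4\le CM_i^2.
\end{equation}

The probability of $(H_i,s_i)$ is the probability of its outcomes times a factor $q_i(\tau)$, with $q_0=1$. This factor is a finite sum, over private histories, of products of signal probabilities with nonnegative coefficients that do not depend on $\tau$. So $q_i$ either vanishes identically, in which case we discard the history, or is positive and smooth on $T^\circ$. Moreover, $p_i(s_i\mid\tau)=q_i/q_{i-1}$. Differentiating the sum and using the martingale property of $Z$, we obtain
\begin{equation}\label{eq:projection}
\Lambda_i\coloneqq\partial\log q_i=\Ex[Z_l\mid H_i,s_i]\qquad\text{for every }l\ge i.
\end{equation}
The increments $\Lambda_i-\Lambda_{i-1}=\partial\log p_i(s_i\mid\tau)$ have mean zero given $H_i$. Therefore
\[
\sum_{j\le i}\Ex\sum_s|\partial p_j(s\mid\tau)|^2\le\Ex|\Lambda_i|^2\le\lambda M_i,
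\]
and so
\begin{equation}\label{eq:db}
\sum_{j\le i}\Ex\sum_s|\partial b_j(s)|^2\le C(M_i+i).
\end{equation}

\medskip\noindent\emph{Step 2: stopping.}
Define
\[
W_i\coloneqq\exp\Big(-\sum_{j\le i}|b_j|^2\Big),\qquad e_i\coloneqq\big(\Ex[W_i|b_i|^2]\big)^{1/2}.
\]
The variable $W_i$ is a function of $H_i$ and $\tau$. Since $W_i|b_i|^2\le W_{i-1}-W_i$, we have $\sum_ie_i^2\le1$. Cauchy--Schwarz and Lemma~\ref{lem:weights}(c) give
\begin{equation}\label{eq:errors}
\sum_i\mu_ie_i\sqrt{N_i+M_i}\le C.
\end{equation}
Draw an independent uniform variable on $[0,1]$, and let $\kappa$ be the number of indices $i\ge1$ for which $W_i$ is at least this draw. Conditional on all the other variables, $\kappa\ge i$ has probability $W_i$. In particular, $\Pr(\kappa=\infty)=\Ex W_\infty$. We must show that this probability is zero for almost every $\tau\in O$.

Let
\[
\xi(s)\coloneqq\partial\log\chi_E(s\mid\tau),\qquad\beta_i\coloneqq\sum_s\xi(s)b_i(s),\qquad V_i\coloneqq\sum_{j\le i}(\xi(s_j)-\beta_j).
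\]
Under $\chi_E$, the score $\xi$ has mean zero and, by \eqref{eq:fields}, mean square one. Hence $\beta_i=\Ex[\xi(s_i)\mid H_i]$, the process $V$ is a martingale with bounded increments, and $\Ex[|\xi(s_i)-\beta_i|^2\mid H_i]\le1+C|b_i|$. Put
\[
\Psi\coloneqq\sum_i\mu_i\Ex W_i=\Ex\sum_lw_l(\kappa\wedge l).
\]
Orthogonality of martingale increments and \eqref{eq:errors} yield
\begin{equation}\label{eq:V}
\sum_lw_l\Ex|V_{\kappa\wedge l}|^2\le\sum_i\mu_i(\Ex W_i+Ce_i)\le\Psi+C.
\end{equation}

\medskip\noindent\emph{Step 3: surviving reports must be correlated with the private signals.}
By \eqref{eq:projection},
\begin{align*}
\Ex[V_{\kappa\wedge l}\cdot Z_l]&=\sum_{i\le l}\Ex\big[W_i(\xi(s_i)-\beta_i)\cdot(\Lambda_i-\Lambda_{i-1})\big]\\
&=\sum_{i\le l}\Ex\Big[W_i\sum_s\xi(s)\cdot\partial p_i(s\mid\tau)\Big].
\end{align*}
Substituting $p_i=\chi_E+b_i$, the inner sum equals
\[
1+\partial\cdot\beta_i-\sum_s(\partial\cdot\xi(s))\,b_i(s).
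\]
The last term contributes at most $Ce_i$ in absolute value to the $i$th expectation. For the middle term, recall that the score of $H_i$ is $U_i+\Lambda_{i-1}$. Differentiating a finite sum gives
\[
\Ex[W_i\,\partial\cdot\beta_i]=\partial\cdot\Ex[W_i\beta_i]-\Ex[\beta_i\cdot\partial W_i]-\Ex[W_i\beta_i\cdot(U_i+\Lambda_{i-1})].
\]
Since $z\exp(-z)\le1$, Cauchy--Schwarz gives
\[
|\partial W_i|\le2W_i^{1/2}\Big(\sum_{j\le i}\sum_s|\partial b_j(s)|^2\Big)^{1/2}.
\]
Also $|\beta_i|\le C|b_i|$. By \eqref{eq:db} and the second-moment bounds on $U_i$ and $\Lambda_{i-1}$, each of the two subtracted expectations is therefore at most $Ce_i\sqrt{N_i+M_i}$ in absolute value.

Let $\Phi(\tau)\coloneqq\sum_i\mu_i\Ex[W_i\beta_i]$, a $C^1$ function. Summing with weights $w_l$ and applying \eqref{eq:errors}, we conclude that
\begin{equation}\label{eq:lower}
\sum_lw_l\Ex[V_{\kappa\wedge l}\cdot Z_l]\ge\Psi+\partial\cdot\Phi-C,\qquad|\Phi|\le C.
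\end{equation}

\medskip\noindent\emph{Step 4: the private signals are too few.}
On every path,
\begin{equation}\label{eq:pathwise}
2\sum_lw_lV_{\kappa\wedge l}\cdot Z_l\le\sum_lw_l|V_{\kappa\wedge l}|^2+\sum_{l\le\kappa}w_l|Z_l|^2+2R,
\end{equation}
where $R\coloneqq|V_\kappa|\sum_{l>\kappa}w_l|Z_l|$, and $R\coloneqq0$ if $\kappa\in\{0,\infty\}$. We bound the last two terms.

The process $Y_l\coloneqq|Z_l|^2-\langle Z\rangle_l$ is a martingale. By \eqref{eq:Z} and Lemma~\ref{lem:weights}(a), $\Ex Y_l^2\le Cl^2$ whenever $w_l>0$. The martingale $\widetilde Y_r\coloneqq\sum_{i\le r}\mu_i(Y_i-Y_{i-1})$ therefore satisfies
\[
\Ex\widetilde Y_\infty^2=\sum_l(\mu_l^2-\mu_{l+1}^2)\Ex Y_l^2\le C\sum_i(2i-1)\mu_i^2\le C.
\]
For any $r$ with $\mu_r>0$,
\[
\sum_{l\le r}w_lY_l=\sum_{i\le r}\Big(1-\frac{\mu_{r+1}}{\mu_i}\Big)(\widetilde Y_i-\widetilde Y_{i-1}).
\]
The coefficients lie in $[0,1]$ and are nonincreasing in $i$. Summation by parts bounds this expression by $\max_i|\widetilde Y_i|$, and larger values of $r$ add no terms. Doob's inequality now gives
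\begin{equation}\label{eq:budget}
\Ex\sum_{l\le\kappa}w_l|Z_l|^2\le\Ex\sum_{l\le\kappa}w_l\lambda M_l+C.
\end{equation}

If $2^k\le\kappa<2^{k+1}$, then $R$ is at most
\[
R_k\coloneqq\Big(\max_{i<2^{k+1}}|V_i|\Big)\sum_{l\ge2^k}w_l|Z_l|.
\]
The first factor has $L^4$ norm at most $C2^{k/2}$, by the inequalities of Doob and Burkholder. When $w_l>0$, the $L^4$ norm of $Z_l$ is at most $C\sqrt l$. Writing $c_j\coloneqq2^j\mu_{2^j}$, we obtain
\[
(\Ex R_k^2)^{1/2}\le C\sum_{j\ge k}2^{(k-j)/2}c_j.
\]
Because $\mu$ is nonincreasing, $\sum_jc_j^2\le4\sum_ii\mu_i^2\le4$. Young's convolution inequality yields $\Ex R^2\le\sum_k\Ex R_k^2\le C$.

\medskip\noindent\emph{Step 5: conclusion.}
Combine \eqref{eq:V}--\eqref{eq:budget} with the bound on $R$ and the inequality $\Psi\ge\Ex\sum_{l\le\kappa}w_ll$. The result is
\[
\Ex\sum_{l\le\kappa}w_l(l-\lambda M_l)\le C-2\,\partial\cdot\Phi.
\]
By parts (a) and (b) of Lemma~\ref{lem:weights}, the left-hand side is at least $\Gamma\,\Ex W_\infty$. Let $\pi$ be a smooth density that is positive on $O$ and zero elsewhere. Integration by parts and $|\Phi|\le C$ give
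\[
\Gamma\int\pi\,\Ex W_\infty\,\mathrm d\tau\le C+2\sum_a\int\Phi_a\operatorname{div}(\pi v_a)\,\mathrm d\tau\le C'.
\]
Neither $W_\infty$ nor $C'$ depends on $\Gamma$. Hence $\Ex W_\infty=0$ for almost every $\tau\in O$, and Lemma~\ref{lem:directions} completes the proof.
\end{proof}

The bias depends on Bob's strategy and on the model, neither of which Alice knows. The next lemma removes this dependence. It combines the Hellinger criterion for singularity \citep{kls} with the minimax approach to testing of \citet{kraft}, a form of argument also used by \citet{pomatto}.

\begin{lemma}\label{lem:finite}
Suppose $T_E^*$ has positive measure, and let $P$ be uniform on it. Suppose Bob must report a signal of $E$ for each $i$ with $t_i\ge h_0$. For every $\eta>0$, there are a date $h\ge h_0$ and a rejection rule, depending only on these reports and the outcomes through date $h$, with the following properties. The honest expert is rejected with probability at most $\eta$ under every $\tau\in T$. Every strategy of the charlatan is rejected with probability at least $1-\eta$ under $P$.
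\end{lemma}

\begin{proof}
Fix a strategy $\sigma$ of the charlatan. Fill in a constant signal for the reports due before $h_0$, so that Proposition~\ref{prop:bias} applies. Let $L_r(\tau)$ be the product of $\chi_E(s_i\mid\tau)/p_i(s_i\mid\tau)$ over the required reports with $i\le r$, setting $p_i=\chi_E$ after histories that $\sigma$ never produces. Let
\[
a_i\coloneqq\sum_s\sqrt{p_i(s\mid\tau)\chi_E(s\mid\tau)}\le1-|b_i|^2/8.
\]
Under $\sigma$ and $\tau$, the ratio of $\sqrt{L_r}$ to the product of the corresponding $a_i$ is a nonnegative martingale. Proposition~\ref{prop:bias} thus implies that $L_r(\tau)\to0$ almost surely, for almost every $\tau\in T_E^*$. Under honest reporting and any $\tau\in T^\circ$, the process $1/L_r(\tau)$ is a nonnegative martingale, so $L_r(\tau)\to0$ has probability zero.

Consider the event that the empirical distribution of outcomes converges to some $\hat\tau\in T^\circ$ and $L_r(\hat\tau)\to0$. It has probability one under $(\sigma,P)$. It has probability zero for an honest expert with any prior $Q$. Consequently, the distance $\Delta_h(Q,\sigma)$ between these two distributions of the data through date $h$ increases to one as $h\to\infty$.

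Represent $\sigma$ by its realization plan, which assigns to each finite private history the product of the probabilities of the charlatan's own choices along it. These plans form a compact convex subset of a countable product of unit intervals. The two finite-horizon distributions are continuous and affine in the plan and in $Q\in\Delta(T)$, respectively. By Dini's theorem, there is $h$ such that $\Delta_h\ge1-\eta/2$ for all $(Q,\sigma)$.

The minimax theorem now gives a function $f$ of the data through date $h$, with values in $[0,1]$, such that $\Ex_Qf-\Ex_{\sigma,P}f\ge1-\eta/2$ for all $(Q,\sigma)$. Reject when $f<1/2$. Markov's inequality gives both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
There is nothing to prove if $T^*$ is null. Otherwise, cycle through the experiments $E$ for which $T_E^*$ has positive measure. In stage $k\ge1$, apply Lemma~\ref{lem:finite} to the current experiment with $\eta=\varepsilon2^{-k}$, starting on the date after the previous stage ends. Reject Bob if any stage rejects him. The honest expert is rejected with probability at most $\varepsilon$.

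A strategy of the charlatan induces a strategy in each stage, with his earlier reports treated as private randomization. Under the uniform prior on $T_E^*$, his probability of passing is therefore at most $\varepsilon2^{-k}$ for infinitely many $k$. So it is zero under almost every $\tau\in T_E^*$.
\end{proof}

\subsection{Imitating the Expert}\label{sec:imitate}

We turn to part (ii). The charlatan will convert blocks of his own signals into normal vectors, dilute these, and convert them into the expert's signals. The conversions use the following quantitative form of Le Cam's local normal approximation.

\begin{lemma}\label{lem:normal}
Let $\overline O\subset T^\circ$ be a closed ball and $E\in\mathcal E\cup\mathcal F$. There is a constant $C$ with the following property. For every $\theta\in\overline O$ and $r\ge1$, there are Markov kernels, not depending on $\tau$, that turn $r$ independent signals of $E$ into a draw from $\mathcal N(\tau,(rI_E(\theta))^{-1})$ and conversely, with error at most
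\[
C\big(r^{-1/2}+r^{1/2}|\tau-\theta|^2\big)\qquad\text{for every }\tau\in\overline O.
\]
\end{lemma}

\begin{proof}
Let $p(\tau)$ list all but one of the signal probabilities, and let $\Sigma=\operatorname{diag}(p)-pp^\top$. The signal counts are sufficient. When all cell probabilities are bounded away from zero, the multinomial counts and a draw from $\mathcal N(p,\Sigma/r)$ can be converted into one another with error at most $Cr^{-1/2}$, by kernels that do not depend on $p$ (\citealp{carter}; \citealp[Theorem~3.2]{ouimet}).

Let $\dot p$ be the Jacobian of $p$. By Pinsker's inequality, $\mathcal N(p(\tau),\Sigma(\tau)/r)$ is within $C(|\tau-\theta|+r^{1/2}|\tau-\theta|^2)$ of
\[
\mathcal N\big(p(\theta)+\dot p(\theta)(\tau-\theta),\,\Sigma(\theta)/r\big).
\]
In this linear model the generalized least squares estimator of $\tau$ is sufficient. Its distribution is $\mathcal N(\tau,(rI_E(\theta))^{-1})$, because $I_E=\dot p^\top\Sigma^{-1}\dot p$. Finally, $2|\tau-\theta|\le r^{-1/2}+r^{1/2}|\tau-\theta|^2$.
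\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
If $J$ is finite at some positive number below $\rho(\tau_0)$, let $\lambda$ be that number. Otherwise let $\lambda=\rho(\tau_0)$. In both cases $J(\lambda)<\infty$, and for a small closed ball $\overline O\subset T^\circ$ around $\tau_0$,
\[
\overline O\setminus T^*\subseteq\Theta\coloneqq\{\tau\in\overline O\colon\rho(\tau)\ge\lambda\}.
\]
Because the Fisher information matrices are nonsingular, we may shrink the ball so that $|\chi_F(\tau)-\chi_F(\tau')|\ge c|\tau-\tau'|$ on it for every $F\in\mathcal F$. Fix a feasible $x$ with finite cost in \eqref{eq:J}, and let the true model be $\tau\in\Theta$. The positive constants $c$ and $C$ do not depend on $\tau$, on the expert's strategy, or on the index $j_0$ chosen below.

\medskip\noindent\emph{Step 1: blocks.}
The charlatan runs the expert's strategy and supplies it with signals from stocks, one for each $E\in\mathcal E$. Whenever the strategy calls for an experiment whose stock is empty, he opens a new block of signals for that experiment. The $j$th block opened contains $B_j\coloneqq j^4$ signals. If all blocks held genuine signals, this procedure would reproduce the expert's distribution of records.

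Let $q\coloneqq|\mathcal E|$ and $A_j\coloneqq B_1+\cdots+B_j$. When block $j>q$ is opened, at least $j-q$ earlier blocks are exhausted. At least $A_{j-q}$ signals have then been used, so the date is at least $t_{A_{j-q}}$. Put $\bar N_j\coloneqq N_{A_{j-q}}$, and note that $\bar N_j\ge cj^5$.

Let $\bar x_k$ be the average of $x_i$ over $A_{k-1}<i\le A_k$, and let $\gamma\coloneqq\lambda|\mathcal F|+4q$. Call $j$ \emph{active} if $j>q$ and $\bar x_{j-q}+\gamma/j\le1/2$. Set $y_j\coloneqq\bar x_{j-q}+\gamma/j$ if $j$ is active, and $y_j\coloneqq1$ otherwise. For $j>q$ we have $y_j\le2(\bar x_{j-q}+\gamma/j)$, and so Jensen's inequality gives
\begin{equation}\label{eq:blockcost}
\sum_{j>q}\frac{B_jy_j^2}{\bar N_j}\le C\sum_i\frac{x_i^2}{N_i}+C\sum_jj^{-3}<\infty.
\end{equation}

\medskip\noindent\emph{Step 2: producing a block.}
Suppose block $j$ is opened for experiment $E$. The charlatan holds an estimate $\theta_j\in\Theta$, defined in Step 3. His target is $B_j$ independent signals from $\chi_E(\cdot\mid\tau_j)$, where
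\[
\tau_j\coloneqq(1-y_j)\tau+y_j\theta_j\in\overline O.
\]
If $j$ is inactive, then $\tau_j=\theta_j$, and he draws the signals himself without experimenting.

If $j$ is active, he chooses $\alpha\in\Delta(\mathcal F)$ with $\sum_F\alpha_FI_F(\theta_j)\succeq\lambda I_E(\theta_j)$, and runs each $F$ a further
\[
r_F\coloneqq j^3+\lfloor\alpha_F(1-y_j)B_j/\lambda\rfloor
\]
times. Since $B_j-B_{j-q}\le4qj^3$, our choice of $\gamma$ gives
\[
\sum_Fr_F\le|\mathcal F|j^3+(1-y_j)B_j/\lambda\le(1-\bar x_{j-q})B_{j-q}/\lambda.
\]
By the constraint in \eqref{eq:J}, the first $j$ blocks together use at most $M_{A_{j-q}}$ experiments. He therefore stays within his schedule.

He converts the signals of each $F$ into a normal vector by Lemma~\ref{lem:normal}, and takes the precision-weighted average $X$. Up to the conversion error, $X$ is normal with mean $\tau$ and precision
\[
\sum_Fr_FI_F(\theta_j)\succeq(1-y_j)B_jI_E(\theta_j).
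\]
Thus $(1-y_j)X+y_j\theta_j$ has mean $\tau_j$ and covariance at most $(B_jI_E(\theta_j))^{-1}$. He adds independent normal noise to reach exactly this covariance, and converts the result into $B_j$ signals of $E$. Since $j^3\le r_F\le Cj^4$ and $|\tau_j-\theta_j|\le|\tau-\theta_j|$, the conditional distribution of the block, given everything before its opening, is within
\begin{equation}\label{eq:conversion}
C\big(j^{-3/2}+j^2|\theta_j-\tau|^2\big)
\end{equation}
of the target.

We make one exception. Fix a large $j_0>q$. For $j<j_0$, he sets $\theta_j=\tau_0$ and runs the prescribed experiments, but fills the block with his own draws from $\chi_E(\cdot\mid\tau_0)$. For these blocks we set $\tau_j\coloneqq\tau_0$, and the target is met exactly.

\medskip\noindent\emph{Step 3: the estimate.}
For $j\ge j_0$, he uses the genuine signals acquired for earlier blocks and the first $t_{A_{j-q}}$ outcomes. Treat the outcomes as signals of one more experiment, with distribution $\tau$. For each of these experiments $F$, let $k_F$ be the number of observations and $\nu_F$ the vector of signal counts. He chooses $\theta_j$ to minimize $\sum_F|\nu_F-k_F\chi_F(\theta)|$ over $\theta\in\Theta$. By the triangle inequality,
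\begin{equation}\label{eq:pilot}
c\,|\theta_j-\tau|\sum_Fk_F\le2\sum_F|\nu_F-k_F\chi_F(\tau)|.
\end{equation}

Step 2 shows that $\sum_Fk_F\le t_{A_{j-q}}+A_{j-q}/\lambda\le C\bar N_j$. In the other direction, each active block $l<j$ contributes at least $B_l/(2\lambda)$ observations. By \eqref{eq:blockcost} and Kronecker's lemma, the inactive blocks before $j$ have total size $o(\bar N_j)$. Hence $\sum_Fk_F\ge c\bar N_j$ for all large $j$.

However the experiments were selected, each $\nu_F-k_F\chi_F(\tau)$ is a stopped martingale with at most $C\bar N_j$ nonzero increments, all bounded. For large $j_0$, it follows from \eqref{eq:pilot} that
\begin{equation}\label{eq:mse}
\Ex\big[|\theta_j-\tau|^2\,\mathbf 1\{\text{block }j\text{ is opened}\}\big]\le C/\bar N_j\qquad\text{for every }j\ge j_0.
\end{equation}

\medskip\noindent\emph{Step 4: comparison with the expert.}
Consider an auxiliary process in which each block, once produced, is corrected by a maximal coupling so that its conditional distribution is exactly the target. The correction may depend on $\tau$, and it leaves the genuine signals unchanged. Thus \eqref{eq:mse} also holds in the auxiliary process. This process agrees with the actual one until a correction first changes a block. By \eqref{eq:conversion} and \eqref{eq:mse}, their distance is at most
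\begin{equation}\label{eq:first}
C\sum_{j\ge j_0}\big(j^{-3/2}+j^2/\bar N_j\big)\le C\sum_{j\ge j_0}j^{-3/2}.
\end{equation}

Now compare the auxiliary process with the one in which all blocks are genuine. List the random seed of the expert's strategy, followed by the outcomes and blocks in the order in which they appear. Each initial segment of the list determines what kind of entry comes next, and the whole list determines the record. The seed and the outcomes have the same conditional distributions in both processes. Given the full past, block $j$ has relative entropy at most $CB_j|\tau_j-\tau|^2$ with respect to a genuine block. By convexity, averaging over the charlatan's hidden signals cannot increase this quantity in expectation. The chain rule and \eqref{eq:mse} therefore bound the relative entropy of the entire list by
\begin{equation}\label{eq:second}
CA_{j_0}|\tau-\tau_0|^2+C\sum_{j\ge j_0}\frac{B_jy_j^2}{\bar N_j}.
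\end{equation}

Choose $j_0$ so that \eqref{eq:first} is below $\varepsilon/2$ and, using \eqref{eq:blockcost}, the second term of \eqref{eq:second} is below $\varepsilon^2/4$. Then choose a neighborhood of $\tau_0$, inside $\overline O$, on which the first term is below $\varepsilon^2/4$. Pinsker's inequality and the triangle inequality complete the proof.
\end{proof}

\subsection{Discussion}

\paragraph{Better information is not enough.} Return to private draws with $m_t=t$ and $n_t=t+\lfloor t/\log t\rfloor$ for large $t$. At these dates the expert's information strictly dominates the charlatan's in the Blackwell order. If each forecasts using his pooled sample frequencies, their mean squared errors differ by an amount of order $1/(t\log t)$, which is not summable. Nevertheless, $T^*$ is empty. A lead spread across many genuine observations enters \eqref{eq:J} quadratically, whereas it enters the difference in forecast errors linearly.

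\paragraph{Choosing experiments.} When $n_t=m_t=t$, Corollary~\ref{cor:fast} gives $T^*=\{\rho<1\}$. The condition for screening is then that, at almost every model, the expert has some experiment whose Fisher information is dominated by no mixture of the charlatan's. The expert need not be better informed overall. Two specialists with one experiment each, whose information matrices are incomparable almost everywhere, can each be screened from the other.

\paragraph{Stakes and risk attitudes.} The construction of \citet{wz} scales up the penalty and uses risk neutrality. When our condition holds, Alice instead lengthens the test. A diffuse charlatan loses $d-u$ with certainty, while the expert gains at least $u-K$ with probability at least $1-\varepsilon$. For any given strictly increasing utility of net income, the same stakes therefore work once $\varepsilon$ is small enough.

\paragraph{Scope.} The test is obtained by a minimax argument. We give neither a closed form for it nor a bound on the time to rejection, and Proposition~\ref{limits} shows that no such bound can hold uniformly over diffuse priors. The exceptional null set in Theorem~\ref{main}(i) depends on the charlatan's strategy, as it must if he can guess the model. Analyticity is used only in Lemma~\ref{lem:directions}. We do not treat dependent outcomes or experiments with singular Fisher information.

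\section{Conclusion}

When both the expert and the charlatan can learn, screening depends on whether the charlatan can stretch his data without leaving an infinite amount of evidence. For i.i.d.\ outcomes and regular experiments, the cost of imitation settles this question. Where it is infinite, falsification exposes him under almost every model. Where it is finite, a charlatan with a sufficiently concentrated prior can produce nearly the same track record as an expert with that prior, whatever Alice asks him to report.

\begin{thebibliography}{99}
\small

\bibitem[Al-Najjar et~al.(2010)]{assw}
Al-Najjar, N.~I., A. Sandroni, R. Smorodinsky, and J. Weinstein. 2010. ``Testing Theories with Learnable and Predictive Representations.'' \emph{Journal of Economic Theory} 145: 2203--2217.

\bibitem[Axelrod et~al.(2020)]{agsv}
Axelrod, B., S. Garg, V. Sharan, and G. Valiant. 2020. ``Sample Amplification: Increasing Dataset Size even when Learning is Impossible.'' \emph{International Conference on Machine Learning}. arXiv:1904.12053.

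\bibitem[Axelrod et~al.(2022)]{aghsv}
Axelrod, B., S. Garg, Y. Han, V. Sharan, and G. Valiant. 2022. ``On the Statistical Complexity of Sample Amplification.'' arXiv:2201.04315.

\bibitem[Babichenko(2026)]{babichenko}
Babichenko, Y. 2026. ``Testing Decision Makers without Counterfactuals.'' arXiv:2606.02095.

\bibitem[Carter(2002)]{carter}
Carter, A.~V. 2002. ``Deficiency Distance between Multinomial and Multivariate Normal Experiments.'' \emph{Annals of Statistics} 30: 708--730.

\bibitem[Deb et~al.(2018)]{dps}
Deb, R., M.~M. Pai, and M. Said. 2018. ``Evaluating Strategic Forecasters.'' \emph{American Economic Review} 108: 3057--3103.

\bibitem[Dekel and Feinberg(2006)]{df}
Dekel, E., and Y. Feinberg. 2006. ``Non-Bayesian Testing of a Stochastic Prediction.'' \emph{Review of Economic Studies} 73: 893--906.

\bibitem[Foster and Vohra(1998)]{fv}
Foster, D.~P., and R.~V. Vohra. 1998. ``Asymptotic Calibration.'' \emph{Biometrika} 85: 379--390.

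\bibitem[Gill and Levit(1995)]{gl}
Gill, R.~D., and B.~Y. Levit. 1995. ``Applications of the van Trees Inequality: A Bayesian Cram\'er--Rao Bound.'' \emph{Bernoulli} 1: 59--79.

\bibitem[H\"orner and Onuchic(2026)]{ho}
H\"orner, J., and P. Onuchic. 2026. ``Separating the Wheat from the Chaff.'' arXiv:2601.00653.

\bibitem[Kabanov et~al.(1977)]{kls}
Kabanov, Yu.~M., R.~Sh. Liptser, and A.~N. Shiryaev. 1977. ``On the Question of Absolute Continuity and Singularity of Probability Measures.'' \emph{Mathematics of the USSR-Sbornik} 33: 203--221.

\bibitem[Kraft(1955)]{kraft}
Kraft, C. 1955. ``Some Conditions for Consistency and Uniform Consistency of Statistical Procedures.'' \emph{University of California Publications in Statistics} 2: 125--142.

\bibitem[Le~Cam(1974)]{lecam}
Le~Cam, L. 1974. ``On the Information Contained in Additional Observations.'' \emph{Annals of Statistics} 2: 630--649.

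\bibitem[Mammen(1986)]{mammen}
Mammen, E. 1986. ``The Statistical Information Contained in Additional Observations.'' \emph{Annals of Statistics} 14: 665--678.

\bibitem[Olszewski and Sandroni(2007)]{os07}
Olszewski, W., and A. Sandroni. 2007. ``Contracts and Uncertainty.'' \emph{Theoretical Economics} 2: 1--13.

\bibitem[Olszewski and Sandroni(2009)]{os09}
Olszewski, W., and A. Sandroni. 2009. ``A Nonmanipulable Test.'' \emph{Annals of Statistics} 37: 1013--1039.

\bibitem[Olszewski and Sandroni(2011)]{os11}
Olszewski, W., and A. Sandroni. 2011. ``Falsifiability.'' \emph{American Economic Review} 101: 788--818.

\bibitem[Ouimet(2021)]{ouimet}
Ouimet, F. 2021. ``A Precise Local Limit Theorem for the Multinomial Distribution and Some Applications.'' \emph{Journal of Statistical Planning and Inference} 215: 218--233. arXiv:2001.08512.

\bibitem[Pomatto(2021)]{pomatto}
Pomatto, L. 2021. ``Testable Forecasts.'' \emph{Theoretical Economics} 16: 129--160.

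\bibitem[Rissanen(1984)]{rissanen}
Rissanen, J. 1984. ``Universal Coding, Information, Prediction, and Estimation.'' \emph{IEEE Transactions on Information Theory} 30: 629--636.

\bibitem[Sandroni(2003)]{sandroni}
Sandroni, A. 2003. ``The Reproducible Properties of Correct Forecasts.'' \emph{International Journal of Game Theory} 32: 151--159.

\bibitem[Sandroni and Shmaya(2013)]{ss}
Sandroni, A., and E. Shmaya. 2013. ``A Prequential Test for Exchangeable Theories.'' arXiv:1305.4421.

\bibitem[Shmaya(2008)]{shmaya}
Shmaya, E. 2008. ``Many Inspections Are Manipulable.'' \emph{Theoretical Economics} 3: 367--382.

\bibitem[Stewart(2011)]{stewart}
Stewart, C. 2011. ``Nonmanipulable Bayesian Testing.'' \emph{Journal of Economic Theory} 146: 2029--2041.

\bibitem[van~den Dries and Miller(1996)]{vdm}
van~den Dries, L., and C. Miller. 1996. ``Geometric Categories and O-minimal Structures.'' \emph{Duke Mathematical Journal} 84: 497--540.

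\bibitem[Whitmeyer and Zhang(2023)]{wz}
Whitmeyer, M., and K. Zhang. 2023. ``Testing Experts Who Can Learn.'' arXiv:2303.15723. Revised version of ``Redeeming Falsifiability?''

\end{thebibliography}

\end{document}
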